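# A Logarithmic Budget of Uncertainty: Exact Worst-Case Value-at-Risk for Long-Only Portfolios with Independent Symmetric Log-Returns

Claude

*Autonomous unpublished manuscript*

## Abstract

We solve the one-period, long-only Value-at-Risk problem when the continuously compounded rates of return are independent and symmetric around known nominal values, and nothing else is known about them. No variance, moment or range is assumed. For every portfolio and every level $\varepsilon$, the worst-case $\varepsilon$-quantile of final wealth equals the nominal value of the portfolio after its $\lceil\log_2(1/\varepsilon)\rceil-1$ largest positions are deleted. A budget-of-uncertainty model is therefore exact, and its budget does not depend on the number of stocks: it is 4 for 95% Value-at-Risk and 6 for 99%. The optimal allocation solves a linear programming problem and has a closed form. These results rest on a new sharp inequality: if $Z_1,\dots,Z_n$ are independent and symmetric, then $P(\sum_i e^{Z_i}<n-\Gamma)\le 2^{-\Gamma-1}$ for every integer $\Gamma\ge0$. We extend the exact formula for the shortfall probability to correlated sectors and to common factors of known distribution. For the Log-robust model of Kawas and Thiele with equal ranges, we determine, up to constant factors, the smallest budget that is safe for any number of stocks.

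**Keywords:** robust optimization, portfolio management, Value-at-Risk, ambiguous chance constraints, Rademacher sums.

## 1 Introduction

Kawas and Thiele (2011) proposed to place uncertainty on the continuously compounded rates of return rather than on stock prices. Their motivation was that these rates have fat tails and that there is no agreement on their distribution. Their Log-robust model protects the portfolio against deviations that fit within given ranges and a budget of uncertainty $\Gamma$. They judge it by simulated Value-at-Risk (VaR), and recommend a budget of order $\sqrt n$ for $n$ stocks. The question behind the model remains open in their work. What VaR can a manager guarantee without knowing the distribution of the rates of return, and which portfolio achieves it?

Existing answers are of two kinds. If only means and covariances are known, worst-case VaR can be computed exactly (El Ghaoui et al. (2003)), but independence is not exploited. Under independence, the literature provides safe approximations (Bertsimas and Sim (2004), Nemirovski and Shapiro (2006), Postek et al. (2018), Bertsimas et al. (2021)). These need bounded supports or bounds on moment generating functions, and are in general conservative. The closest result is that of Bertsimas and Sim. For a linear constraint with independent, symmetric and bounded coefficients, they bound the violation probability by $\exp(-\Gamma^2/2n)$, and give a binomial refinement that is tight for equal coefficients. This is the origin of the $\sqrt n$ rule. Hanasusanto et al. (2015) discuss the limits of tractability for ambiguous chance constraints.

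Exact tail bounds for independent sums are known in some other settings. Dzindzalieta et al. (2012) treat symmetric summands with a common bound, and Fu et al. (2026) treat upper deviations of nonnegative summands with bounded means. Gulisashvili and Tankov (2016) find the asymptotic left tail of a given Lognormal sum. None of these results covers rates of return of unknown and unrestricted magnitude.

We show that symmetry of the rates of return makes information on their magnitude unnecessary. Increasing the volatility of a stock while keeping its median fixed also increases its mean. This is the convexity effect behind the excess growth rate of Fernholz and Shay (1982). We prove that the effect is strong enough to make the worst case a crash in a few stocks, whatever the size of the market. To our knowledge, it was not known that a budgeted model can represent an ambiguous chance constraint over independent symmetric uncertainty drivers exactly, for all nonnegative decisions and at all levels.

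**Contributions.** All our results concern one period and exclude short sales.

- For independent symmetric rates of return, we find the exact worst-case shortfall probability and VaR of every portfolio (Theorems 2.1 and 2.2). It is enough that the signs be independent and fair given the magnitudes, so volatilities may be arbitrarily dependent.
- We reduce worst-case VaR maximization to a linear programming problem and solve it in closed form (Corollary 2.3 and Theorem 2.4).
- When the rates also lie within range forecasts, we give a safe budget for the Log-robust model that does not grow with $n$. For equal ranges and $\varepsilon\le1/4$, it is optimal among such budgets up to a constant factor (Theorem 2.5).
- We obtain the exact worst-case shortfall probability with sectors and common factors of known distribution (Theorem 3.1). For overlapping symmetric drivers with nonnegative loadings, we determine the worst-case loss up to a constant factor when $\varepsilon<1/2$ (Theorem 3.2).

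The one deep external result we use is Tomaszewski's conjecture, proved by Keller and Klein (2022).

**Outline.** Section 2 treats independent assets and Section 3 correlated assets. Section 4 evaluates the formulas, and Section 5 concludes. The appendix contains the proofs.

## 2 Portfolio Management with Independent Assets

### 2.1 Generalities

Our notation is as follows.

- $n$: the number of stocks,
- $w_0$: the initial wealth,
- $x_i\ge0$: the amount invested in stock $i$,
- $k_i>0$: the nominal gross return of stock $i$,
- $a_i=k_ix_i$: the nominal final value of position $i$,
- $Z_i$: the deviation of the continuously compounded return of stock $i$ from $\ln k_i$.

The gross return of stock $i$ is $k_ie^{Z_i}$, and final wealth is
$$W=\sum_{i=1}^n a_ie^{Z_i}.$$

We call $Z$ *sign-symmetric* if its distribution is unchanged when any one coordinate is negated. This is the orthant symmetry of Efron (1969). It holds for independent symmetric variables, whether Gaussian, Logistic, Student or Cauchy. It still holds if they are multiplied by random volatilities that are independent of them, however strongly those volatilities depend on each other. Under this assumption, $k_i$ is a median of the gross return.

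### 2.2 Problem Setup

We treat VaR as a level of wealth to be maximized. For $0<\varepsilon<1$, let
$$\mathrm{VaR}_\varepsilon(W)=\sup\{w: P(W<w)\le\varepsilon\}.$$
Let $\mathcal P$ be the set of all sign-symmetric distributions on $\mathbb R^n$. The manager's problem is
$$\max_x\ \inf_{P\in\mathcal P}\ \mathrm{VaR}_\varepsilon(W)\qquad\text{s.t.}\quad \sum_{i=1}^n x_i=w_0,\quad x\ge0. \tag{1}$$

For an integer $\Gamma\ge0$, the budgeted model of Bertsimas and Sim (2004), with each position allowed to fall to zero, has value
$$V_\Gamma(a)=\min\Big\{\sum_{i=1}^n a_i(1-y_i):\ \sum_{i=1}^n y_i\le\Gamma,\ \ 0\le y_i\le1\ \ \forall i\Big\}. \tag{2}$$
This is the sum of all but the $\Gamma$ largest entries of $a$. We define
$$\Gamma_\varepsilon=\lceil\log_2(1/\varepsilon)\rceil-1,\qquad\text{so that}\qquad 2^{-\Gamma_\varepsilon-1}\le\varepsilon<2^{-\Gamma_\varepsilon}.$$

### 2.3 Problem Reformulation

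The following inequality is the core of the paper.

**Theorem 2.1 (Tail inequality)** *Let $Z$ be sign-symmetric and let $\gamma_1,\dots,\gamma_n\in[0,1]$. For every integer $\Gamma\ge0$,*
$$P\Big(\sum_{i=1}^n\gamma_i\big(1-e^{Z_i}\big)>\Gamma\Big)\le2^{-\Gamma-1}. \tag{3}$$

Equality holds when $\Gamma+1$ stocks have $\gamma_i=1$ and $Z_i=\pm b$ with $b$ large, and the other stocks do not move. The same kind of distribution is extremal for every portfolio.

**Theorem 2.2 (Worst-case shortfall and Value-at-Risk)** *Let $a\ge0$.*

*(i) For $w>0$, let $J$ be the smallest integer $j\ge0$ with $V_j(a)<w$. Then*
$$\max_{P\in\mathcal P}P(W<w)=2^{-J}.$$

*(ii) For every $\varepsilon\in(0,1)$,*
$$\inf_{P\in\mathcal P}\mathrm{VaR}_\varepsilon(W)=V_{\Gamma_\varepsilon}(a).$$

*(iii) Both values are unchanged if $\mathcal P$ is restricted to independent centered Gaussian variables with arbitrary variances, the maximum in (i) being replaced by a supremum.*

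Taking the linear programming dual of (2) gives the reformulation.

**Corollary 2.3 (Optimal wealth and allocation)** *Problem (1) has the same optimal value and optimal allocations as*
$$\begin{aligned}
\max_{x,\theta,\xi}\quad&\sum_{i=1}^n k_ix_i-\Gamma_\varepsilon\,\theta-\sum_{i=1}^n\xi_i\\
\text{s.t.}\quad&\theta+\xi_i\ge k_ix_i\quad\forall i,\\
&\sum_{i=1}^n x_i=w_0,\qquad \theta\ge0,\quad x,\xi\ge0.
\end{aligned} \tag{4}$$

**Remarks.**

- Theorem 2.2 holds for each portfolio separately, so further constraints on $x$ can be added directly to (4). More generally, for $x\ge0$, requiring $P(W\ge w)\ge1-\varepsilon$ for all $P\in\mathcal P$ is equivalent to the polyhedral constraint $V_{\Gamma_\varepsilon}(a)\ge w$.
- By (iii), a manager who does not know the volatilities pays nothing more for protection against fat tails.
- The known elementary inequality $2^{-v}+2^{-1/v}\le1$, together with Markov's inequality, gives (3) with $2^{-\Gamma}$ on the right. Exactness requires the remaining factor of two, and most of the proof is devoted to it.

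### 2.4 Structure of the Optimal Solution

Rank the stocks so that $k_1\ge\dots\ge k_n$, set $k_{n+1}=0$, and let
$$H_j=\sum_{i=1}^j\frac1{k_i},\qquad R_j=\frac{j-\Gamma_\varepsilon}{H_j}.$$
If $n\le\Gamma_\varepsilon$, every portfolio has worst-case VaR zero.

**Theorem 2.4 (Structure of the optimal allocation)** *Assume $n>\Gamma_\varepsilon$. Let $j$ be the smallest index with $k_{j+1}\le R_j$. The optimal value of Problem (1) is $w_0R_j$, and it is achieved by*
$$x_i=\frac{w_0}{k_iH_j}\quad\text{for } i\le j,\qquad x_i=0\quad\text{for } i>j.$$

**Diversification.** The manager gives all selected positions the same nominal final value. Stocks are added as long as their nominal return exceeds the return already guaranteed. Since each $R_j$ decreases with $\Gamma_\varepsilon$, the number of stocks held never decreases as the confidence level rises, as long as $\Gamma_\varepsilon<n$.

### 2.5 Range Forecasts

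Suppose it is also known that $|Z_i|\le b_i$, where $b_i>0$. For a real budget $\Gamma\ge0$, the Log-robust value of Kawas and Thiele (2011) is
$$\mathrm{LR}_\Gamma(a)=\min\Big\{\sum_{i=1}^n a_ie^{-b_iz_i}:\ \sum_{i=1}^n z_i\le\Gamma,\ \ 0\le z_i\le1\ \ \forall i\Big\}.$$
In their notation, $b_i=c\,\sigma_i\sqrt T$. We call $\Gamma$ *safe* if $P(W<\mathrm{LR}_\Gamma(a))\le\varepsilon$ for all $a\ge0$ and all sign-symmetric $Z$ within the ranges. Let $\Phi$ be the standard Gaussian distribution function.

**Theorem 2.5 (Budget of the Log-robust model)**

*(i) Let $b=\min_i b_i$. Every $\Gamma\ge\Gamma_\varepsilon/(1-e^{-b})$ is safe.*

*(ii) Let all ranges equal $b$, and let $\varepsilon<1/2$. A budget that is safe for every $n$ satisfies*
$$\Gamma\ge\max\Big\{\Gamma_\varepsilon,\ \frac{\Phi^{-1}(1-\varepsilon)^2}{2b}\Big\}.$$

Note that $1/(1-e^{-b})\le1+1/b$. For equal ranges and $\varepsilon\le1/4$, the smallest budget that is safe in every dimension is therefore within universal constant factors of $(1+1/b)\ln(1/\varepsilon)$.

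If instead the gross returns are symmetric around their nominal values, the central limit theorem forces the linear budgeted model to use a budget of order $\sqrt n$. Placing the symmetry on the continuously compounded rates is what removes the dependence on $n$.

## 3 Portfolio Management with Correlated Assets

### 3.1 Problem Formulation

We consider two models of correlation.

In the first, the stocks are partitioned into sectors $I_1,\dots,I_m$, and $Z=F+E$. The vector $F$ represents common factors and has a known, arbitrary distribution. The only assumption on the residual $E$ is that the joint distribution of $(F,E)$ is unchanged when all residuals in any one sector are negated together. Dependence within a sector is otherwise unrestricted, and residual volatilities may depend on $F$. Let $\mathcal P_F$ be the set of these joint distributions.

In the second model, $Z=BY$ for a known matrix $B$ and a vector $Y$ of drivers whose distribution is sign-symmetric but otherwise unknown.

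### 3.2 Sectors and Common Factors

Let $A(F)\in\mathbb R^m$ have entries $A_h(F)=\sum_{i\in I_h}a_ie^{F_i}$.

**Theorem 3.1 (Worst-case shortfall with sectors)** *For $a\ge0$ and $w>0$,*
$$\sup_{P\in\mathcal P_F}P(W<w)=\sum_{j=0}^\infty2^{-j-1}\,P\big(V_j(A(F))<w\big). \tag{5}$$
*In particular, if $F=0$, the worst-case VaR is $V_{\Gamma_\varepsilon}(A(0))$, and maximizing it is a linear programming problem.*

Equation (5) describes an exact stress test. Draw the factors, toss a fair coin until the first head, and delete the largest remaining sector for each tail. The resulting shortfall probability equals the worst case at every wealth level.

### 3.3 Overlapping Drivers

In the second model, let $N_j=\{i:B_{ij}\ne0\}$ be the set of stocks exposed to driver $j$. For real $\Gamma\ge0$, define
$$C_\Gamma(a)=\max\Big\{\sum_i a_iy_i:\ 0\le y_i\le1,\ \ y_i\le\sum_{j:\,i\in N_j}z_j\ \ \forall i,\ \ \sum_jz_j\le\Gamma,\ \ z\ge0\Big\}.$$
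This is the linear relaxation of the maximum coverage problem. Let
$$\ell_\varepsilon(a)=\sum_ia_i-\inf\mathrm{VaR}_\varepsilon(W)$$
be the worst-case loss, the infimum being over all sign-symmetric $Y$.

**Theorem 3.2 (Worst-case loss with overlapping drivers)** *Let $a\ge0$.*

*(i) For every $B$, we have $\ell_\varepsilon(a)\le C_{\log_2(1/\varepsilon)}(a)$.*

*(ii) If $B$ has nonnegative entries, then $\ell_\varepsilon(a)\ge(1-1/e)\,C_{\Gamma_\varepsilon}(a)$.*

The function $C_\Gamma(a)$ is concave in $\Gamma$ and vanishes at zero. For $\varepsilon<1/2$, the two bounds are thus within a factor $(1+1/\Gamma_\varepsilon)\,e/(e-1)$ of each other.

An unrestricted driver with a positive loading on every stock can destroy any portfolio. Market-wide factors therefore require additional information, as in Theorem 3.1.

## 4 Numerical Illustration

Table 1 evaluates our formulas; no simulation is involved. The guaranteed fraction is $V_{\Gamma_\varepsilon}(a)/\sum_ia_i$ for $n$ positions of equal nominal value. The Log-robust budget is that of Theorem 2.5(i) with $b=0.5$. The last column is the budget prescribed by the bound $\exp(-\Gamma^2/2n)$ for the linear model.

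| Confidence | $\Gamma_\varepsilon$ | Guaranteed fraction, $n=50$ / $500$ | Log-robust budget, any $n$ | $\sqrt{2n\ln(1/\varepsilon)}$, $n=50$ / $500$ |
|---|---|---|---|---|
| 95% | 4 | 92% / 99.2% | 10.2 | 17.3 / 54.7 |
| 99% | 6 | 88% / 98.8% | 15.3 | 21.5 / 67.9 |
| 99.9% | 9 | 82% / 98.2% | 22.9 | 26.3 / 83.1 |

Table 1: Guarantees and budgets for sign-symmetric rates of return.

The guarantees are relative to median returns, not mean returns.

## 5 Conclusions

For long-only portfolios with sign-symmetric rates of return, the worst-case Value-at-Risk problem is exactly a budgeted linear programming problem. Its budget depends on the confidence level alone, and the guarantee holds for arbitrarily fat tails. The shortfall formula remains exact with sectors and common factors of known distribution. With range forecasts or overlapping drivers, our results are sharp only up to constant factors. Exact formulas in those cases, and for negatively skewed rates of return, remain open.

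## References

Ben-Tal, A., A. Nemirovski, C. Roos. (2002) Robust solutions of uncertain quadratic and conic-quadratic problems. *SIAM Journal on Optimization*, 13, 535-560.

Bertsimas, D., D. den Hertog, J. Pauphilet. (2021) Probabilistic guarantees in robust optimization. *SIAM Journal on Optimization*, 31, 2893-2920.

Bertsimas, D., M. Sim. (2004) The price of robustness. *Operations Research*, 52, 35-53.

Dzindzalieta, D., T. Juškevičius, M. Šileikis. (2012) Optimal probability inequalities for random walks related to problems in extremal combinatorics. *SIAM Journal on Discrete Mathematics*, 26, 828-837.

Efron, B. (1969) Student's t-test under symmetry conditions. *Journal of the American Statistical Association*, 64, 1278-1302.

El Ghaoui, L., M. Oks, F. Oustry. (2003) Worst-case Value-at-Risk and robust portfolio optimization: a conic programming approach. *Operations Research*, 51, 543-556.

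Fernholz, R., B. Shay. (1982) Stochastic portfolio theory and stock market equilibrium. *Journal of Finance*, 37, 615-624.

Finner, H. (1992) A generalization of Hölder's inequality and some probability inequalities. *Annals of Probability*, 20, 1893-1901.

Fu, W., Y. Han, G. Wang, J. Yan, P. Zhang, Z. Zhou. (2026) Sharp small-deviation inequalities for sums of independent nonnegative random variables. arXiv:2607.23980.

Gavinsky, D., S. Lovett, M. Saks, S. Srinivasan. (2015) A tail bound for read-k families of functions. *Random Structures and Algorithms*, 47, 99-108.

Gulisashvili, A., P. Tankov. (2016) Tail behavior of sums and differences of log-normal random variables. *Bernoulli*, 22, 444-493.

Hanasusanto, G., V. Roitch, D. Kuhn, W. Wiesemann. (2015) A distributionally robust perspective on uncertainty quantification and chance constrained programming. *Mathematical Programming*, 151, 35-62.

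Kawas, B., A. Thiele. (2011) A log-robust optimization approach to portfolio management. *OR Spectrum*, 33, 207-233. Also Report 08T-011, Lehigh University.

Keller, N., O. Klein. (2022) Proof of Tomaszewski's conjecture on randomly signed sums. *Advances in Mathematics*, 407, 108558. arXiv:2006.16834.

Nemirovski, A., A. Shapiro. (2006) Convex approximations of chance constrained programs. *SIAM Journal on Optimization*, 17, 969-996.

Postek, K., A. Ben-Tal, D. den Hertog, B. Melenberg. (2018) Robust optimization with ambiguous stochastic constraints under mean and dispersion information. *Operations Research*, 66, 814-833.

## A Proofs

### A.1 Proof of Theorem 2.1

We fix the magnitudes of the deviations and condition on the signs of the $\Gamma$ largest. This leaves $2^\Gamma$ tail probabilities of the remaining sum, and we must show that they add up to at most $1/2$. One of them can equal $1/2$ by itself. The main step, Lemma A.3, shows that the others are paid for by the amount by which this one falls short of $1/2$.

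**Rademacher sums.** Throughout, $\omega,\omega_1,\omega_2,\dots$ are independent fair signs. Let $M=\sum_is_i\omega_i$ be a finite sum, and let $\nu^2=\sum_is_i^2$. Keller and Klein (2022, Theorem 1.2) prove that $P(|M|\le\nu)\ge1/2$, that is,
$$P(M>\nu)\le\tfrac14. \tag{6}$$
We also need the following consequence, a form of which they attribute to Dzindzalieta:
$$P(M>\alpha)+P(M>\beta)\le\tfrac12\qquad\text{if } 0<\alpha\le\beta\text{ and }\alpha\beta\ge\nu^2. \tag{7}$$
Indeed, $M+\omega(\beta-\alpha)/2$ has variance at most $(\alpha+\beta)^2/4$. By (6), it exceeds $(\alpha+\beta)/2$ with probability at most $1/4$. Conditioning on $\omega$ gives (7).

**Steps.** A *step* with parameter $v\in(0,1]$ is the random variable
$$1-v^{\omega}=s(v)\,\omega-D(v),\qquad s(v)=\frac{1/v-v}{2},\qquad D(v)=\frac{v+1/v}{2}-1.$$
The function $D$ is nonnegative and decreasing. Moreover, $s(v)-D(v)=1-v$ and $s(v)^2=D(v)(D(v)+2)$.

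For $u\in(0,1]$, let $\mathcal L(u)$ be the set of finite sums, including the empty sum, of independent steps with parameters in $[u,1]$. Set
$$p=1-u,\qquad\kappa=\frac{D(u)+2}{4}=\frac{(1+u)^2}{8u}.$$
Every step in such a sum is at most $p$.

If $L\in\mathcal L(u)$ has parameters $v_i$, we write $s_i=s(v_i)$, $D_i=D(v_i)$ and $\bar D=\sum_iD_i$. Then $L=M-\bar D$, and $\nu^2\le4\kappa\bar D\le(\bar D+\kappa)^2$. Symmetry of $M$ and (6) give
$$P(L>0)\le\tfrac12,\qquad P(L>\kappa)\le\tfrac14. \tag{8}$$

For $\lambda\in[\ln2,1)$, define
$$r(v)=e^{-\lambda(1/v-v)},\qquad\rho(v)=\frac{\ln(1+r(v))}{v}.$$
We call $\lambda$ *valid for $u$* if
$$e^{\lambda(1-v)}\,(1+r(v))\le2\qquad\text{for all }v\in[u,1]. \tag{9}$$
Equivalently, $\mathbb E\,e^{\lambda(1-v^\omega)}\le1$ for these $v$.

**Lemma A.1**

*(i) The function $\rho$ is nondecreasing on $(0,1]$.*

*(ii) The value $\ln2$ is valid for all $u$, the value $0.87$ is valid for $u\ge1/4$, and the value $0.9$ is valid for $u\ge1/3$.*

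*(iii) For $v\in(0,1]$ and $q\in[0,1]$, we have $1-v\le1-(\sqrt3-1)q+q^2D(v)$.*

*Proof.* (i) By convexity, $(1+r)\ln(1+r)\le2r\ln2$ on $[0,1]$. Hence
$$(\ln\rho)'(v)=\frac{\lambda r\,(1+v^{-2})}{(1+r)\ln(1+r)}-\frac1v\ge\frac{1+v^{-2}}2-\frac1v\ge0.$$

(ii) The left side of (9) is $\varphi(v)=e^{\lambda(1-v)}+e^{\lambda(1-1/v)}$. With $v=e^{-y}$, the derivative $\varphi'(v)$ has the sign of $y-\lambda\sinh y$. Since $\sinh y/y$ is increasing, $\varphi$ first decreases and then increases on $(0,1]$. Its maximum on an interval is therefore at an endpoint. We always have $\varphi(1)=2$. For the three values of $\lambda$, respectively, $\varphi(0+)=2$, $\varphi(1/4)<1.994$ and $\varphi(1/3)<1.988$.

(iii) By the arithmetic-geometric mean inequality,
$$v+q^2D(v)=\Big(1+\frac{q^2}2\Big)v+\frac{q^2}{2v}-q^2\ge q\big(\sqrt{2+q^2}-q\big)\ge(\sqrt3-1)q.\qquad\square$$

In the next two lemmas, $u$ is fixed and $\lambda$ is valid for $u$. We write $L_j$ and $M_j$ for partial sums.

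**Lemma A.2** *For $L\in\mathcal L(u)$ and $t\ge0$,*
$$P(L>t+p)\le\tfrac12e^{-\lambda t},\qquad P(L>t+p+\kappa)\le\tfrac14e^{-\lambda t}.$$

*Proof.* Let $\tau$ be the first $j\ge0$ with $L_j\ge t$, and $\tau=\infty$ if there is none. Both events imply $\tau<\infty$. Since $e^{\lambda L_j}$ is a nonnegative supermartingale starting at 1, we have $P(\tau<\infty)\le e^{-\lambda t}$. When $\tau$ is finite, $L_\tau\le t+p$. Given the steps up to $\tau$, the remainder $L-L_\tau$ belongs to $\mathcal L(u)$. Apply (8) to it. $\square$

Call a finite multiset $\Theta$ of real numbers *admissible* if
$$\sum_{t\in\Theta}P(L>t)\le\tfrac12\qquad\text{for all }L\in\mathcal L(u).$$
Taking $L=0$ shows that the elements of an admissible multiset are nonnegative. We write $\Theta-h$ for the multiset shifted down by $h$, and unions count multiplicity. Define
$$K(\Theta)=\sum_{t\in\Theta}e^{-\lambda(t-p)}.$$
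If $K(\Theta)\le1$, then every element of $\Theta$ is at least $p$, and Lemma A.2 gives
$$\sum_{t\in\Theta}P(L>t)\le\tfrac12K(\Theta). \tag{10}$$
In particular, $\Theta$ is then admissible.

Let $\eta=4-\sqrt3=2.2679\ldots$. The next lemma combines (7) with Lévy's reflection argument. Stopping times have been used for Rademacher sums in robust optimization since Ben-Tal et al. (2002).

**Lemma A.3** *Let $\delta\ge0$ and $K(\Theta)\le1/2$. Suppose that $\delta\ge\kappa$ or that $\Theta-(\eta-\delta)$ is admissible. Then $\{\delta\}\cup\Theta$ is admissible.*

*Proof.* Fix $L\in\mathcal L(u)$. Discard the steps with parameter 1, which are zero, and order the others so that $D_1\ge D_2\ge\dots>0$.

If $\bar D+\delta\ge\nu$, then $P(L>\delta)\le1/4$ by (6), and the thresholds in $\Theta$ contribute at most $1/4$ by (10). We may therefore assume
$$(\bar D+\delta)^2<\nu^2=\sum_iD_i^2+2\bar D. \tag{11}$$
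Then $\bar D>0$ and $\delta<\kappa$, so $\Theta-(\eta-\delta)$ is admissible.

*Step 1: the first threshold leaves a deficit.* Since $\nu^2\le\bar D(D_1+2)$, inequality (11) gives $\bar D+2\delta<D_1+2$. In particular, $\delta<1$. Put
$$\alpha=\bar D+\delta,\qquad\beta=D_1+2-\delta.$$
Then $0<\alpha<\beta$ and
$$\alpha\beta=\bar D(D_1+2)+\delta(D_1+2-\delta-\bar D)\ge\nu^2.$$
By (7),
$$P(L>\delta)\le\tfrac12-P(M>\beta). \tag{12}$$

Let $\tau$ be the first $j$ with $M_j>\beta$, and $\tau=\infty$ if there is none. Given the signs up to a finite $\tau$, the remainder $M-M_\tau$ is nonnegative with probability at least $1/2$. Thus
$$P(\tau<\infty)\le2P(M>\beta). \tag{13}$$

*Step 2: if $\tau<\infty$, then $L_\tau\le\eta-\delta$.* Since $s_1<D_1+1<\beta$, we have $\tau\ge2$.

If $\tau\ge3$, then $M_\tau\le\beta+s_\tau$ and $\sum_{i\le\tau}D_i\ge D_1+2D_\tau$. Lemma A.1(iii) with $q=1$ gives
$$L_\tau\le2-\delta+s_\tau-2D_\tau=2-\delta+(1-v_\tau)-D_\tau\le\eta-\delta.$$

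If $\tau=2$, insert $\sum_iD_i^2\le\bar D^2-2D_1(\bar D-D_1)$ into (11) to obtain
$$\delta<1-\frac{D_1(\bar D-D_1)}{\bar D}\le1-\frac{D_1D_2}{D_1+D_2}.$$
Apply Lemma A.1(iii) to $v_1$ with $q=D_2/(D_1+D_2)$, and to $v_2$ with $q=D_1/(D_1+D_2)$. Adding the two inequalities gives
$$L_2\le(1-v_1)+(1-v_2)\le3-\sqrt3+\frac{D_1D_2}{D_1+D_2}<\eta-\delta.$$

*Step 3: the deficit covers the other thresholds.* Every $t\in\Theta$ satisfies $t\ge\eta-\delta$. Hence $L>t$ implies $M>\bar D+\eta-\delta>\beta$, and so $\tau<\infty$. By Step 2, it also implies $L-L_\tau>t-(\eta-\delta)$. Given the signs up to $\tau$, the remainder $L-L_\tau$ belongs to $\mathcal L(u)$. Admissibility of $\Theta-(\eta-\delta)$ and (13) yield
$$\sum_{t\in\Theta}P(L>t)\le\tfrac12P(\tau<\infty)\le P(M>\beta).$$
Adding (12) completes the proof. $\square$

**Reduction to steps.** By sign-symmetry, we may condition on $|Z_1|,\dots,|Z_n|$ and write $e^{Z_i}=v_i^{\omega_i}$, where $v_i=e^{-|Z_i|}$. Set $u_i=1-\gamma_i(1-v_i)\in[v_i,1]$. Then
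$$\gamma_i(1-v_i)=1-u_i,\qquad\gamma_i\Big(1-\frac1{v_i}\Big)=-\frac{1-u_i}{v_i}\le1-\frac1{u_i}.$$
It is therefore enough to prove
$$P\Big(\sum_{i=1}^n(1-u_i^{\omega_i})>\Gamma\Big)\le2^{-\Gamma-1}. \tag{14}$$
For $\Gamma=0$ this is (8), and for $n\le\Gamma$ the event is empty. Assume $1\le\Gamma<n$, order the parameters so that $u_1\le\dots\le u_n$, and set $u=u_\Gamma$.

**Case 1: $u\ge0.55$.** Here $(1+u)^2\le8u^2$, so $\kappa\le u$ and $p+\kappa\le1$. The sum of the steps with $i\ge\Gamma$ belongs to $\mathcal L(u)$. The event in (14) says that this sum exceeds $1+\sum_{i<\Gamma}u_i^{\omega_i}$. By Lemma A.2 and (9) with $\lambda=\ln2$, its probability is at most
$$\tfrac14\prod_{i<\Gamma}\mathbb E\,2^{-u_i^{\omega_i}}\le\tfrac14\,2^{-(\Gamma-1)}=2^{-\Gamma-1}.$$

**Setup for $u<0.55$.** Let $L\in\mathcal L(u)$ be the sum of the steps with $i>\Gamma$. For $I\subseteq\{1,\dots,\Gamma\}$, define
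$$\delta=\sum_{i\le\Gamma}u_i,\qquad t_I=\delta+\sum_{i\in I}\Big(\frac1{u_i}-u_i\Big),\qquad\Theta=\{t_I:I\ne\emptyset\}.$$
The probability in (14) is $2^{-\Gamma}\sum_IP(L>t_I)$. It suffices to show that $\{\delta\}\cup\Theta$ is admissible.

Let $\Theta'=\Theta-(\eta-\delta)$, and let $\bar\rho\ge\rho(u)$. By Lemma A.1(i),
$$K(\Theta)=e^{\lambda(p-\delta)}\Big(\prod_{i\le\Gamma}(1+r(u_i))-1\Big)\le e^{\lambda(p-\delta)}\big(e^{\bar\rho\delta}-1\big),$$
and $K(\Theta')=e^{\lambda(\eta-\delta)}K(\Theta)$. For $c>\bar\rho$, differentiation shows that
$$\max_{\delta\ge0}\,e^{-c\delta}\big(e^{\bar\rho\delta}-1\big)=\psi(\bar\rho/c),\qquad\text{where }\psi(y)=y(1-y)^{1/y-1}.$$
Consequently, if $\bar\rho<\lambda$,
$$K(\Theta)\le e^{\lambda p}\,\psi\Big(\frac{\bar\rho}{\lambda}\Big),\qquad K(\Theta')\le e^{\lambda(\eta+p)}\,\psi\Big(\frac{\bar\rho}{2\lambda}\Big). \tag{15}$$

We evaluate (15) on four intervals. In each row, $\lambda$ is valid by Lemma A.1(ii), the bound on $p$ comes from the left endpoint, and $\bar\rho$ is the value of $\rho$ at the right endpoint, rounded up.

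| Range of $u$ | $\lambda$ | $p\le$ | $\bar\rho$ | $K(\Theta)\le$ | $K(\Theta')\le$ |
|---|---|---|---|---|---|
| $(0,\,1/4]$ | $\ln2$ | $1$ | $0.287$ | $0.39$ | $0.83$ |
| $(1/4,\,1/3]$ | $0.87$ | $3/4$ | $0.282$ | $0.28$ | $0.90$ |
| $(1/3,\,0.45]$ | $0.9$ | $2/3$ | $0.411$ | $0.41$ | not used |
| $(0.45,\,0.55)$ | $0.9$ | $0.55$ | $0.504$ | $0.49$ | not used |

In every row, $K(\Theta)\le1/2$. By Lemma A.3, it remains to show that $\Theta'$ is admissible when $\delta<\kappa$.

**Case 2: $u\le1/3$.** The table gives $K(\Theta')\le1$, so $\Theta'$ is admissible by (10).

**Case 3: $1/3<u<0.55$ and $\delta<\kappa$.** Here $\lambda=0.9$ and $\kappa\le2/3$. Thus $\delta_1:=\delta-u<1/3$. Write $\Theta'=\{\delta_2\}\cup\Theta_2$, where $\delta_2$ is the element corresponding to $I=\{\Gamma\}$. Since $u+1/u>2.368$,
$$\delta_2=2\delta_1+u+\frac1u-\eta\ge2\delta_1+0.1. \tag{16}$$
If $\Gamma=1$, then $\Theta_2$ is empty and (8) finishes the proof. Otherwise $\delta_1>0$, and we apply Lemma A.3 to $\delta_2$ and $\Theta_2$.

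For $i<\Gamma$ we have $u_i\le\delta_1$. Lemma A.1(i) therefore gives
$$\prod_{i<\Gamma}(1+r(u_i))\le e^{\delta_1\rho(\delta_1)}=1+r(\delta_1).$$
Using also $e^{\lambda p}(1+r(u))\le2$ from (9), we obtain
$$\begin{aligned}
K(\Theta_2)&=e^{\lambda(\eta+p-2\delta)}\,(1+r(u))\Big(\prod_{i<\Gamma}(1+r(u_i))-1\Big)\\
&\le2\exp\Big(\lambda\Big[\eta-2u-\delta_1-\frac1{\delta_1}\Big]\Big).
\end{aligned} \tag{17}$$
Since $2u\ge2/3$ and $\delta_1+1/\delta_1\ge10/3$, this is at most $2e^{-0.9\sqrt3}<1/2$. If $\delta_2\ge\kappa$, Lemma A.3 shows that $\Theta'$ is admissible.

If $\delta_2<\kappa$, then (16) gives $\delta_1<0.3$, so $3\delta_1+1/\delta_1>4.23$. Also, $3u+1/u\ge2\sqrt3$. By (16) and (17),
$$\begin{aligned}
K\big(\Theta_2-(\eta-\delta_2)\big)&\le2\exp\Big(\lambda\Big[3\eta-3u-\frac1u-3\delta_1-\frac1{\delta_1}\Big]\Big)\\
&\le2e^{0.9\,(7.77-5\sqrt3)}<0.9.
\end{aligned}$$
Hence $\Theta_2-(\eta-\delta_2)$ is admissible, and Lemma A.3 again shows that $\Theta'$ is admissible. This proves (14). $\square$

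### A.2 Proof of Theorem 2.2

Order the positions so that $a_1\ge\dots\ge a_n$. We first show that, for every integer $\Gamma\ge0$,
$$P\big(W<V_\Gamma(a)\big)\le2^{-\Gamma-1}. \tag{18}$$
This is trivial if $V_\Gamma(a)=0$. Otherwise, let $\theta=a_{\Gamma+1}>0$ and $\gamma_i=\min(a_i/\theta,1)$. Since $1-e^{Z_i}\le1$,
$$\sum_ia_i-W\le\sum_{i\le\Gamma}(a_i-\theta)+\theta\sum_i\gamma_i(1-e^{Z_i}).$$
If $W<V_\Gamma(a)$, the left side exceeds $\sum_{i\le\Gamma}a_i$. Then $\sum_i\gamma_i(1-e^{Z_i})>\Gamma$, and Theorem 2.1 gives (18).

(i) The upper bound is trivial if $J=0$. If $J\ge1$, then $w\le V_{J-1}(a)$, and it follows from (18). For attainment, take $Z_i=b\,\omega_i$ for $i\le J$ and $Z_i=0$ otherwise. With probability $2^{-J}$, all $J$ signs are negative. In that case $W=V_J(a)+e^{-b}\sum_{i\le J}a_i$, which is less than $w$ for large $b$.

(ii) By (18), $\mathrm{VaR}_\varepsilon(W)\ge V_{\Gamma_\varepsilon}(a)$ for every $P\in\mathcal P$. If $w>V_{\Gamma_\varepsilon}(a)$, then $J\le\Gamma_\varepsilon$. By (i), some distribution has $P(W<w)\ge2^{-\Gamma_\varepsilon}>\varepsilon$, and hence $\mathrm{VaR}_\varepsilon(W)\le w$.

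(iii) Let the $G_i$ be independent standard Gaussian variables. Take $Z_i=bG_i$ for $i\le J$ and $Z_i=G_i/b$ otherwise. On the event that $G_1,\dots,G_J$ are all negative, $W\to V_J(a)<w$ as $b\to\infty$. Fatou's lemma gives $\liminf_bP(W<w)\ge2^{-J}$. This is enough for the lower bounds on the shortfall probability used in (i) and (ii). $\square$

### A.3 Proof of Theorem 2.4

For a feasible $x$, let $N(t)$ be the number of indices with $a_i>t$, and set $H_0=0$. Then
$$V_{\Gamma_\varepsilon}(a)=\int_0^\infty\big(N(t)-\Gamma_\varepsilon\big)_+\,dt,\qquad w_0=\int_0^\infty\sum_{i:\,a_i>t}\frac1{k_i}\,dt\ge\int_0^\infty H_{N(t)}\,dt.$$
Hence $V_{\Gamma_\varepsilon}(a)\le w_0\max_lR_l$.

The number $R_{l+1}$ is a weighted average of $R_l$ and $k_{l+1}$, with weights proportional to $H_l$ and $1/k_{l+1}$. So $R_l$ increases as long as $k_{l+1}>R_l$. Once $k_{l+1}\le R_l$ with $l<n$, we have $k_{l+2}\le k_{l+1}\le R_{l+1}\le R_l$, and the sequence is nonincreasing from then on. Its maximum is therefore $R_j\ge R_n>0$. The stated allocation has $j$ positions of nominal value $w_0/H_j$, and so achieves $w_0R_j$. $\square$

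### A.4 Proof of Theorem 2.5

(i) Let $\pi_i=1-e^{-b_i}$. By linear programming duality,
$$\Lambda:=\max\Big\{\sum_ia_iy_i:\ 0\le y_i\le\pi_i,\ \sum_iy_i\le\Gamma_\varepsilon\Big\}=\min_{\theta\ge0}\Big\{\Gamma_\varepsilon\theta+\sum_i\pi_i(a_i-\theta)_+\Big\}.$$
Let $y$ and $\theta$ be optimal. Since $1-e^{Z_i}\le\pi_i$,
$$\sum_ia_i-W\le\sum_i\pi_i(a_i-\theta)_++\sum_i\min(a_i,\theta)(1-e^{Z_i}).$$
The left side exceeds $\Lambda$ with probability at most $\varepsilon$. This is immediate if $\theta=0$, and follows from Theorem 2.1 otherwise.

The point $z_i=y_i/\pi_i$ is feasible in the definition of $\mathrm{LR}_\Gamma(a)$. By convexity, $e^{-b_iz_i}\le1-\pi_iz_i=1-y_i$. Thus $\mathrm{LR}_\Gamma(a)\le\sum_ia_i-\Lambda$, which proves (i).

(ii) Take all $a_i=1$. First let $n=\Gamma_\varepsilon$ and $Z_i=b\,\omega_i$. Then $W=ne^{-b}$ with probability $2^{-\Gamma_\varepsilon}>\varepsilon$, whereas $\mathrm{LR}_\Gamma(a)>ne^{-b}$ if $\Gamma<n$. Safety therefore requires $\Gamma\ge\Gamma_\varepsilon$.

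Next let $\zeta=\Phi^{-1}(1-\varepsilon)$ and $Z_i=\zeta\omega_i/\sqrt n$, which lies within the range for large $n$. By the central limit theorem, $W-n$ converges in distribution to a Gaussian variable with mean $\zeta^2/2$ and variance $\zeta^2$. Since $\mathrm{LR}_\Gamma(a)\ge n-\Gamma b$, safety for all $n$ requires $\Phi(-\Gamma b/\zeta-\zeta/2)\le\Phi(-\zeta)$. This is $\Gamma\ge\zeta^2/(2b)$. $\square$

### A.5 Proof of Theorem 3.1

Condition on $F$. Let $\bar E_h$ be the average of the residuals in sector $h$ with weights $a_ie^{F_i}/A_h(F)$, and set $\bar E_h=0$ if $A_h(F)=0$. By Jensen's inequality,
$$W\ge\sum_hA_h(F)\,e^{\bar E_h}.$$
The vector $\bar E$ is conditionally sign-symmetric. Let $J(F)$ be the smallest $j$ with $V_j(A(F))<w$. Theorem 2.2(i) gives $P(W<w)\le\mathbb E\,2^{-J(F)}$. This expectation is the right side of (5), because $2^{-J}=\sum_{j\ge J}2^{-j-1}$.

Conversely, given $F$, select the $J(F)$ largest sectors, breaking ties by index. Give all stocks in a selected sector $h$ the residual $b\,\omega_h$, with the signs independent of $F$. Give all other stocks the residual zero. This distribution belongs to $\mathcal P_F$. If all selected signs are negative, then $W\to V_{J(F)}(A(F))<w$ as $b\to\infty$. Fatou's lemma gives equality in (5). The statement for $F=0$ follows as in Theorem 2.2(ii) and Corollary 2.3. $\square$

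### A.6 Proof of Theorem 3.2

(i) We use the following inequality of Finner (1992). Let the $f_i$ be nonnegative functions of a finite family of independent variables, and let $\gamma_i\ge0$. Suppose that, for each variable, the exponents $\gamma_i$ of the functions depending on it sum to at most 1. Then
$$\mathbb E\prod_if_i^{\gamma_i}\le\prod_i(\mathbb Ef_i)^{\gamma_i}.$$
Tail bounds for sums with this kind of overlap appear in Gavinsky et al. (2015).

Stocks exposed to no driver contribute to neither $\ell_\varepsilon$ nor $C_\Gamma$, so we omit them. Let $\Gamma=\log_2(1/\varepsilon)$. By linear programming duality,
$$C_\Gamma(a)=\min\Big\{\Gamma\theta+\sum_i(a_i-c_i):\ 0\le c\le a,\ \ \theta\ge0,\ \ \sum_{i\in N_j}c_i\le\theta\ \ \forall j\Big\}.$$
For an optimal $(c,\theta)$,
$$\sum_ia_i-W\le\sum_i(a_i-c_i)+\sum_ic_i(1-e^{Z_i}).$$
If $\theta=0$, then $c=0$, and the loss never exceeds $C_\Gamma(a)$.

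Otherwise, condition on the magnitudes of the drivers, so that the drivers become independent and each $Z_i$ is symmetric. By Lemma A.1(ii), $f_i=2^{1-e^{Z_i}}$ has mean at most 1. Finner's inequality with $\gamma_i=c_i/\theta$, followed by Markov's inequality, gives
$$P\Big(\sum_ic_i(1-e^{Z_i})>\Gamma\theta\Big)\le2^{-\Gamma}=\varepsilon.$$
The loss thus exceeds $C_\Gamma(a)$ with probability at most $\varepsilon$.

(ii) If $\Gamma_\varepsilon=0$, take $Y=0$. Otherwise, we use the standard randomized rounding for maximum coverage. Let $(y,z)$ be optimal for $C_{\Gamma_\varepsilon}(a)$, with $\sum_jz_j=\Gamma_\varepsilon$. Draw $\Gamma_\varepsilon$ drivers independently with probabilities $z_j/\Gamma_\varepsilon$. Stock $i$ is exposed to at least one of them with probability at least $1-e^{-y_i}\ge(1-1/e)y_i$. Hence some set of at most $\Gamma_\varepsilon$ drivers covers positions of total nominal value at least $(1-1/e)\,C_{\Gamma_\varepsilon}(a)$.

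Set $Y_j=b\,\omega_j$ for these drivers and $Y_j=0$ for the others. With probability at least $2^{-\Gamma_\varepsilon}>\varepsilon$, all selected signs are negative. Since $B\ge0$, the covered positions then tend to zero as $b\to\infty$, while the other positions keep their nominal values. This gives the lower bound. $\square$
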